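# Optimal Summary Sizes for Distributed k-Center Clustering with Outliers, with an Extension to Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-round MapReduce clustering, each worker sends one summary to a coordinator. For $k$-center with $z$ outliers in general metrics, the known dimension-free guarantees are ratio 13 with $O(k+z)$ points per worker and ratio 6 with $O(kz)$ points. We give a randomized polynomial-time 4-approximation in which each worker sends $2z+O(k\log^7 n)$ points. It respects both budgets exactly and needs no estimate of the optimal radius. We also determine the optimal summary size for every ratio $\alpha\ge4$, when local computation is unrestricted, $z\ge\log^2k$, and there are between 4 and $k^{O(1)}$ workers. With randomization, the size is $\Theta(k\log k/\log\log k+z)$ for $\alpha<6$ and $\Theta(k+z)$ for $\alpha\ge6$. Without randomization, it is $\Theta(kz)$ for $\alpha<7$ and $\Theta(k+z)$ for $\alpha\ge7$. Under center quotas for $g$ groups, $kg+z$ additional points give ratio 5 by exhaustive search and ratio 7 in polynomial time.

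## 1 Introduction

The $k$-center problem with outliers asks for $k$ input points that cover all but $z$ points of a dataset within the smallest possible radius (Charikar et al., 2001). Its fair version also limits the number of centers taken from each of $g$ groups (Kleindessner et al., 2019; Yuan et al., 2023). When the data are spread over many workers, an algorithm is judged by its approximation ratio and by the size of the summaries it sends.

Existing two-round algorithms improve one of these quantities at the expense of the other. Malkomes et al. (2015) obtain ratio 13 from $k+z$ weighted points per worker. The closest work to ours (Anonymous, 2027) keeps $z+1$ witnesses near each discarded point. Given the optimal radius, it obtains ratio 6 from $k(z+1)+z$ points, and ratio 11 for the fair problem from $k(z+g+1)+z$ points. If the radius is unknown, the ratios grow by $\varepsilon$ and the sizes are multiplied by the number of radius guesses.

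The witnesses guard against a representative that is itself an outlier. We replace them by random representatives whose weights are unbiased. By an inequality of Feige (2006), with constant probability the weight placed on the optimal outliers is at most $z$, once a single suitable representative is ignored. We then design summaries from which the coordinator can recognize that a representative is safe to ignore.

Our results are as follows.

- **Ratio 4 with nearly linear summaries.** For distributed $k$-center with outliers, we obtain ratio 4 in polynomial time from $2z+O(k\log^7n)$ points per worker, without radius guesses (Theorem 8). Ratio 6 needs only $O(k+z)$ points, also in polynomial time (Lemma 11).
- **Fairness.** With $kg+z$ more points, we obtain ratio 7 in polynomial time and ratio 5 in coordinator time $n^{O(k)}$ (Theorem 10).
- **Tight size bounds.** We determine the optimal summary size up to a constant factor for every ratio at least 4, for both randomized and deterministic algorithms (Theorem 15). In particular, every deterministic algorithm with ratio below 7 needs $\Omega(kz)$ points, so randomization is necessary for our first result.

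### 1.1 Related Works

**Distributed and streaming $k$-center with outliers.** Ceccarello et al. (2019) reach ratio $3+\varepsilon$ with summaries exponential in the doubling dimension. In general metrics, Chiplunkar et al. (2020, Theorem 4) show that workers sending subsets of their inputs must send a constant fraction of them to beat ratio 4, even with randomization and $z=0$. Guha et al. (2017) and Guo & Li (2018) reduce communication by using more rounds or discarding more than $z$ points. The witness idea originates in the streaming algorithm of McCutchen & Khuller (2008).

**Fair $k$-center.** Chiplunkar et al. (2020) give a distributed $(17+\varepsilon)$-approximation without outliers. Yuan et al. (2023) allow outliers, and Ceccarello et al. (2023) obtain ratio $3+\varepsilon$ with dimension-dependent summaries. Kale (2019) gives streaming summaries and a quadratic space lower bound for matroid center.

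**Techniques we build on.** We take the witness scan and the same-group candidates from Anonymous (2027). Filtering by coverage values comes from Chakrabarty et al. (2016) and Harris et al. (2019). We use its round-or-cut form (Chakrabarty & Negahbani, 2019), with perceptron updates (Novikoff, 1962) in place of the ellipsoid method. Cutting a graph into expanders and sampling in each follows Kannan et al. (2004) and Spielman & Teng (2011). Our lower bounds hide important points among equidistant ones, as do Chiplunkar et al. (2020).

## 2 Preliminary

Let $(P,d)$ be a metric space on $n>\max\{z,1\}$ points, partitioned arbitrarily into the inputs $P_1,\dots,P_m$ of $m$ workers. We write $B(p,r)$ for the closed ball and set $\Lambda=\lceil\log_2n\rceil$. Let $\lambda(x)=\log x/\log\log x$ for $x\ge16$, and $\lambda(x)=1$ otherwise.

**The problems.** The cost of $C\subseteq P$ is the least $r$ such that at most $z$ points are farther than $r$ from $C$. In kCO we minimize it subject to $|C|\le k$. In FkCO, $P$ is also partitioned into groups $G_1,\dots,G_g$, and we require $|C\cap G_\ell|\le k_\ell$, where $\sum_\ell k_\ell=k$. Merging the groups with quota zero, we may assume $g\le k+1$.

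For either problem, fix an optimal solution with centers $C^*$, outliers $O^*$ and radius $r^*$. The other points are *inliers*. They form at most $k$ *optimal clusters*, each of diameter at most $2r^*$.

**Distributed model.** A worker knows the parameters, and the identities, groups and mutual distances of its own points. It sends one message consisting of point records and side information. The coordinator can evaluate the distance between any two received records and chooses its centers among them. The *summary size* is the largest number of records sent by a worker. Our algorithms use $O(\log n)$ bits of side information per record and one distance value per worker. Our lower bounds allow unlimited side information.

As in Guo & Li (2018), the output consists of centers and a radius, from which each worker can identify its own outliers. Unlike Anonymous (2027), we do not list the outliers at the coordinator.

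**Tools.** We use scalar Chernoff bounds and three further results.

- *Feige (2006, Theorem 1).* If $X$ is a sum of independent nonnegative variables, each with mean at most $a$, where $a>0$, then $\Pr[X<\mathbb EX+\eta a]\ge\min\{\eta/(1+\eta),1/13\}$ for every $\eta>0$.
- *Matrix Chernoff (Tropp, 2012).* Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, with $\mathbb EY\succeq\gamma I$. Then $Y\succeq(\gamma/2)I$ except with probability $Ne^{-\gamma/(8b)}$.
- *Cheeger's inequality (see Chung, 1997).* Write $\operatorname{vol}$ for the sum of degrees. A connected graph has *gap* $\gamma$ if every real function $f$ on its vertices satisfies
$$\sum_{pq\in E}(f(p)-f(q))^2\ge\gamma\min_c\sum_p\deg(p)(f(p)-c)^2.\tag{1}$$
In polynomial time one can verify (1) or find a cut $(Q,\bar Q)$ with at most $\sqrt{2\gamma}\min\{\operatorname{vol}Q,\operatorname{vol}\bar Q\}$ edges.

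## 3 k-Center with Outliers in Two Rounds

### 3.1 The Two-Stage Algorithm

We first specify what the coordinator needs from the workers.

**Definition 1 (Run).** A *run* with reach $\tau$ and discount $\eta\in(0,1]$ is a family of *slots*. Slot $j$ has a non-random weight $w_j\ge0$ and a location $s_j\in P$. *Fixed* slots have non-random locations, and *sampled* slots have independent random locations. We require:

- **(U)** The expected weight located at each point is at most 1.

The *anchors* of a run are its slot locations. A run comes with a rule by which the coordinator decides whether an anchor *certifies* a sampled slot at a given radius. To *discount* a slot is to multiply its weight by $1-\eta$. The run is *faithful* if the following hold for all $r\ge0$.

- **(C)** If $q$ is a possible location of a sampled slot $j$, and an anchor $u$ has $d(u,q)\le r$, then $u$ certifies $j$ at radius $r+\tau$.
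- **(S)** Let $C\subseteq P$, and discount at most one slot that an anchor in $C$ certifies at radius $r+\tau$. If the slots farther than $r$ from $C$ then weigh at most $z+1/4$, the cost of $C$ is at most $r+\tau$.

By (U), the total weight of a run is at most $n$.

**Parallel stage.** Set $K=4(z+1)$ and $\gamma=2^{-11}\Lambda^{-2}$, and let $c_0$ be a sufficiently large constant. A *$\Delta$-expander* is a connected bipartite graph with gap $\gamma$ and all degrees in $[\Delta/32,\Delta]$.

> **Algorithm 1: LocalSummary (worker $i$)**
>
> 1. *Witnesses.* Given a threshold $\tau_i$, scan $P_i$ and add a point to $S_i$ if fewer than $K$ points of $S_i$ lie within $\tau_i$ of it. Join two points of $S_i$ when their distance is at most $\tau_i$.
> 2. *Decomposition.* Give each $p\in S_i$ residual mass $\rho(p)=1$. To *freeze* $p$ is to create a fixed slot of weight $\rho(p)$ at $p$ and set $\rho(p)=0$. For each phase $\theta=2^{-1},\dots,2^{-\Lambda-1}$, repeat the following while $V=\{p:\rho(p)>\theta\}$ has at least $4k$ points, and then freeze what remains of $V$.
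>    - Let $\Delta$ be the largest power of two not exceeding $|V|/(4k)$. Take an edge-maximal subgraph on $V$ with degrees at most $\Delta$, and let $U$ be its set of vertices of degree below $\Delta$.
>    - If $|U|>|V|/2$, freeze $U$.
>    - Otherwise find a $\Delta$-expander $H$ in this subgraph (Lemma 2). Set $c_H=\theta/\Delta$ and subtract $c_H\deg_H(p)$ from each $\rho(p)$.
> 3. *Threshold.* Among 0 and the distances in $P_i$, use the least $\tau_i$ for which $|S_i|\le kK+z$ and at most $2z+4k(\Lambda+1)$ points are frozen.
> 4. *Sampling.* For each expander $H$, with $e$ edges, set $\delta=\Delta/32$. Let $t$ be the least power of two that is at least $c_0\Lambda e/(\gamma\delta)^2$, and set $\omega=e/t$. On each side of $H$, create $t$ sampled slots of weight $c_H\omega$, each located at $p$ with probability $\deg_H(p)/e$.

The slots of all workers form a run with $\tau=\max_i\tau_i$ and $\eta=1$. An anchor $u$ certifies a slot on one side of $H$ at radius $r$ if at least $\delta^2/(2\omega)$ slots of the *other* side lie in $B(u,r)$. Steps 1–3 are deterministic, and further runs repeat only Step 4.

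**Coordinator stage.** We state the selection routine with groups, for reuse in Section 4. Its input is a radius $R$, a set $J$ of weighted slots, quotas, and a set of *permitted* groups for each slot. For kCO there is one group, which is always permitted.

> **Select.** Start from $x=0\in\mathbb R^J$ and repeat at most $64n^2|J|+1$ times:
>
> 1. While slots remain, take a remaining slot $v$ with largest $x_v$ as a *pivot*. Remove all remaining slots within $2R$ of it, and let $W_v$ be their weight. Set $W_j=0$ for non-pivots.
> 2. Compute a $b$-matching of pivots to permitted groups, within the quotas, that maximizes the total $W_v$ of the matched pivots.
> 3. If this total is at least $w(J)-z-1/4$, return the matching. Otherwise set $x\leftarrow x-(W-w)$ and restore all slots.

> **Algorithm 2: Merge**
>
> Try every radius $R$, every run, every anchor $u$, and every choice of at most one slot certified by $u$ at radius $2R+\tau$. Discount that slot, remove the slots within $2R$ of $u$, and call Select with quota $k-1$. Among the successful trials, take one with the least $R$. Return $u$ and the matched pivots, with radius $2R+\tau$.

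A trial depends on $R$ only through tests of whether a received distance is at most one of $O(1)$ increasing affine functions of $R$. It therefore suffices to try $R=0$ and the polynomially many positive breakpoints. The largest of these values not exceeding $r^*$ behaves exactly as $r^*$ does.

### 3.2 Theoretical Analysis

We bound the summary size, show that runs are faithful, and then analyze the coordinator.

**Lemma 2.** *In a graph with $N\le n$ vertices, degrees at most $\Delta$ and at least $N\Delta/4$ edges, a $\Delta$-expander can be found in polynomial time.*

*Proof.* A greedy cut gives a bipartite subgraph with at least $N\Delta/8$ edges. As long as possible, delete a vertex of degree below $\Delta/32$, or delete the edges of a Cheeger cut in a component violating (1).

Vertex deletions remove at most $N\Delta/32$ edges. Charge each cut to the side with fewer vertices, at most $\sqrt{2\gamma}\,\Delta=\Delta/(32\Lambda)$ per vertex. A vertex is charged at most $\Lambda$ times, so cuts also remove at most $N\Delta/32$ edges. Some component therefore survives, and it is a $\Delta$-expander. □

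**Lemma 3.** *Algorithm 1 finds a threshold $\tau_i\le2r^*$ and creates $O(k\Lambda^7)$ sampled slots per run. Property (U) holds.*

*Proof.* Consider the largest candidate threshold not exceeding $2r^*$. Any two local points of the same optimal cluster are within this threshold, so $|S_i|\le kK+z$.

Suppose a set $U$ is frozen because $|U|>|V|/2$. By maximality, the chosen subgraph contains all edges inside $U$. Each optimal cluster thus has at most $\Delta$ points in $U$, and $U$ has at most $k\Delta\le|V|/4<|U|/2$ inliers. No point is frozen twice, so the number of frozen points is at most
$$2|O^*\cap P_i|+4k(\Lambda+1).\tag{2}$$
This threshold passes Step 3, which gives $\tau_i\le2r^*$.

Now consider the threshold actually used. Phase $\theta$ starts with $\rho\le2\theta$, and each expander subtracts between $\theta/32$ and $\theta$ from each of its vertices. Residuals therefore stay nonnegative, and a point lies in at most 32 expanders per phase.

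Within a phase, $V$ only shrinks. The expanders created while $2^{a-1}<|V|\le2^a$ have at most $32\cdot2^a$ vertices in total, and each has $\Delta>2^a/(16k)$. Summing over $a$ and the phases gives $\sum_H|V(H)|/\Delta_H=O(k\Lambda^2)$. Since $\delta^2\le e\le|V(H)|\Delta$, we have $t=O(\Lambda^5|V(H)|/\Delta)$, and the size bound follows.

Finally, let $S=\bigcup_iS_i$, and let $\phi(p)$ be the weight frozen at $p$. At termination,
$$1=\rho(p)+\phi(p)+\sum_Hc_H\deg_H(p)\quad(p\in S),\qquad\rho(S)\le n2^{-\Lambda-1}\le\tfrac12.\tag{3}$$
The expected weight at $p\in S$ is thus $1-\rho(p)$, which proves (U). □

The next lemma shows that the samples on one side of an expander account for every subset of the other side, with no multiplicative loss. Let $H$ have sides $A$ and $A'$. For $Z\subseteq A'$, let $\nu(Z)$ count the slots of side $A$ whose locations have an $H$-neighbor in $Z$.

**Lemma 4.** *Except with probability $3ne^{-\Omega(c_0\Lambda)}$, every $Z\subseteq A'$ satisfies $\operatorname{vol}Z\le\omega\nu(Z)$. If also $Z\ne\varnothing$ and $\operatorname{vol}(A'\setminus Z)\ge\delta^2/4$, then $\operatorname{vol}Z\le\omega(\nu(Z)-1)$.*

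*Proof.* Recall that $\omega\le\gamma^2\delta^2/(c_0\Lambda)$. For $a\in A$, let $\mu_a\in\mathbb R^{A'}$ be the uniform distribution on the neighbors of $a$, and let $L_a=\operatorname{diag}(\mu_a)-\mu_a\mu_a^\top$. Summing over the slots of side $A$, define
$$h=\omega\sum_j\mu_{s_j},\qquad L=\omega\sum_jL_{s_j}.$$

Each $h(p)$ has mean $\deg(p)\ge\delta$ and independent summands of size at most $\omega/\delta$. By Chernoff bounds, we may assume $|h(p)-\deg(p)|\le(\gamma/8)\deg(p)$ for all $p\in A'$. Moreover, $h(A')=e=\operatorname{vol}A'$ exactly. Put $v=\min\{\operatorname{vol}Z,\operatorname{vol}(A'\setminus Z)\}$. Summing the errors over $Z$ or over its complement gives
$$h(Z)\ge\operatorname{vol}Z-\gamma v/8.\tag{4}$$

Extend any $f\in\mathbb R^{A'}$ to $A$ by $f(a)=\mu_a^\top f$. By (1),
$$f^\top(\mathbb EL)f=\sum_{ap\in E(H)}(f(p)-f(a))^2\ge\gamma\min_c\sum_{p\in A'}\deg(p)(f(p)-c)^2.$$
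Let $D$ be the diagonal degree matrix of $A'$. The matrices $\omega D^{-1/2}L_{s_j}D^{-1/2}$ are positive semidefinite, have norm at most $\omega/\delta^2$, and annihilate $D^{1/2}\mathbf1$. On the orthogonal complement of this vector, their sum has expectation at least $\gamma I$. By the matrix Chernoff bound, we may assume that the sum is at least $(\gamma/2)I$ there. Hence
$$\mathbf1_Z^\top L\mathbf1_Z\ge\frac\gamma2\cdot\frac{\operatorname{vol}Z\cdot\operatorname{vol}(A'\setminus Z)}{e}\ge\gamma v/4.\tag{5}$$

For $y\in[0,1]$ we have $y+y(1-y)\le\mathbf1[y>0]$. Applying this to $y=\mu_{s_j}(Z)$ and using (4) and (5),
$$\omega\nu(Z)\ge h(Z)+\mathbf1_Z^\top L\mathbf1_Z\ge\operatorname{vol}Z+\gamma v/8.$$
This proves the first claim. It also proves the second when $\operatorname{vol}Z\ge\delta^2/4$, because $\gamma\delta^2/32\ge\omega$. If $\operatorname{vol}Z<\delta^2/4$, choose $p\in Z$. Then $\omega\nu(Z)\ge\delta h(p)\ge\delta^2/2\ge\operatorname{vol}Z+\omega$. □

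**Lemma 5.** *A run of Algorithm 1 is faithful with probability at least $1-n^{-10}$.*

*Proof.* Consider three families of events.

(a) The conclusion of Lemma 4 holds for both orientations of every expander.

(b) For every side $A'$ of an expander and every ball $X$, the number of slots of that side in $X$ is at least $\delta^2/(2\omega)$ if $\operatorname{vol}(X\cap A')\ge\delta^2$. It is less than $\delta^2/(2\omega)$ if $\operatorname{vol}(X\cap A')<\delta^2/4$.

(c) For each $p\notin S$, fix $K$ points of $S$ within $\tau$ of $p$. The slots at these points weigh at least $K/2$.

In (b), the count has mean $\operatorname{vol}(X\cap A')/\omega$, and $\delta^2/\omega\ge c_0\Lambda$. In (c), the mean lies in $[K-1/2,K]$ by (3). Since $\Delta\le|S_i|/(4k)\le K$, each sampled slot weighs at most $K/(c_0\Lambda)$. So each event in (b) and (c) fails with probability $e^{-\Omega(c_0\Lambda)}$. There are $O(n\Lambda)$ expanders and at most $n^2$ distinct balls. For large $c_0$, all the events therefore hold with probability at least $1-n^{-10}$. Assume that they do.

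For (C), let $q$ lie on side $A$. The ball $B(u,r+\tau)$ contains all neighbors of $q$, and they have volume at least $\delta^2$. Now apply (b).

For (S), call a slot *far* if it is farther than $r$ from $C$. Let $Z$ be the set of points farther than $r+\tau$ from $C$. Every slot within $\tau$ of $Z$ is far. If $Z$ contained a point outside $S$, then by (c) the far slots would weigh at least $K/2-K/8>z+1/4$, even after the discount. Thus $Z\subseteq S$, and (3) gives
$$|Z|\le\tfrac12+\phi(Z)+\sum_H\ \sum_{A'\text{ a side of }H}c_H\operatorname{vol}_H(Z\cap A').$$
The fixed slots in $Z$ are far. By (a), each term of the double sum is at most the undiscounted weight of the far slots on the opposite side $A$.

Suppose the discounted slot belongs to side $A$. Its certifying ball misses $Z$, so (b) gives $\operatorname{vol}(A'\setminus Z)\ge\delta^2/4$. Either $Z\cap A'$ is empty, or the second claim of Lemma 4 applies. In both cases the bound on that term survives the discount. Hence $|Z|\le z+3/4$, and so $|Z|\le z$. □

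Call $I\subseteq J$ *admissible* if $w(J\setminus I)\le z$ and $I$ can be split into classes of diameter at most $2R$ that are assigned to groups within the quotas. The group of a class must be permitted for all its members.

**Lemma 6.** *If Select returns, the slots farther than $2R$ from the matched pivots weigh at most $z+1/4$. If an admissible set exists, Select returns.*

*Proof.* The first claim follows from the stopping rule. For the second, let $I$ be admissible and put $y=W-w$. Filtering moves weight only to slots whose $x$-value is at least as large, so $y\cdot x\ge0$. Also $\|y\|_2\le2n$. Each update therefore increases $\|x\|_2^2$ by at most $4n^2$.

The pivots in $I$ lie in different classes, so they can all be matched. In an unsuccessful iteration, this implies
$$W\cdot\mathbf1_I<w(J)-z-\tfrac14\le w\cdot\mathbf1_I-\tfrac14.$$
Each update thus increases $x\cdot\mathbf1_I$ by more than $1/4$. After $N\ge1$ updates, $N/4<x\cdot\mathbf1_I\le2n\sqrt{N|J|}$, so $N<64n^2|J|$. □

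**Lemma 7.** *Every run, as in Definition 1, has an event of probability at least $\min\{\eta/(1+\eta),1/13\}$, determined by its slot locations, with the following property. If all runs are faithful and this event occurs for one of them, Algorithm 2 returns at most $k$ centers of cost at most $2r^*+\tau$.*

*Proof.* Call a sampled slot *live* if one of its possible locations is an inlier. Every other slot places a constant weight on $O^*$.

If live slots exist, let $j^*$ be one maximizing $w_j\Pr[s_j\in O^*]$, and let $a$ be this maximum. Let $q$ be an inlier that is a possible location of $j^*$. These choices do not depend on the samples. After $j^*$ is discounted, the expected weight on $O^*$ is at most $z-\eta a$, by (U). Our event is that
$$\text{the weight on }O^*\text{ after discounting }j^*\text{ is at most }z.\tag{6}$$
Feige's inequality, applied to the live slots, gives the stated probability. If $a=0$, then (6) is certain. If no slot is live, (6) is certain without any discount, and we let $q$ be any inlier.

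Assume (6), and take $R=r^*$. We choose the trial in one of two ways.

- If some slot lies in the optimal cluster of $q$, let $u$ be its location. By (C), the trial may discount $j^*$. It also removes every slot in this cluster.
- Otherwise let $u=s_{j^*}$, so that the trial removes $j^*$ entirely. If no slot is live, any anchor will do.

In both cases the remaining inlier slots lie in at most $k-1$ optimal clusters, and by (6) they form an admissible set. So a trial with $R\le r^*$ succeeds. By Lemma 6 and (S), every successful trial has cost at most $2R+\tau$. □

**Theorem 8.** *Let $1/n\le\beta\le1/2$. There is a two-round polynomial-time algorithm for kCO that returns a 4-approximation with probability at least $1-\beta$. It needs no information about $r^*$, and each worker sends $2z+O(k\log^7n\log(1/\beta))$ records.*

*Proof.* Use $M=\lceil13\ln(2/\beta)\rceil$ independent runs, sending the fixed slots only once. By Lemmas 5 and 7, the cost exceeds $2r^*+\tau$ with probability at most $Mn^{-10}+(12/13)^M\le\beta$. Lemma 3 and Step 3 give $\tau\le2r^*$ and the size bound. □

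All locations lie in $S_i$, so a worker never sends more than $4k(z+1)+z$ distinct points. Beyond its input, it needs workspace polynomial in $k$, $z$ and $\log n$. If $r^*$ is supplied, the workers can use threshold $2r^*$. By (2), the *total* communication is then $2z+O(mk\log^7n\log(1/\beta))$ records.

## 4 Extension to Center Quotas

The analysis of the parallel stage used only the diameters of the optimal clusters, so it also applies to FkCO. It remains to supply candidate centers from the right groups.

**Parallel stage.** For each group, worker $i$ greedily picks a maximal subset of $P_i\cap G_\ell$ whose pairwise distances exceed a common threshold. It uses the least threshold for which the union $T_i$ has at most $kg+z$ points, and it sends $T_i$ along with its slots.

This threshold is at most $2r^*$, since at $2r^*$ each optimal cluster contributes at most one point per group. Hence every $c\in C^*$ has a same-group *proxy* in $T=\bigcup_iT_i$ within $2r^*$. The proxy covers the optimal cluster of $c$ within $3r^*$. In this section the anchors are the points of $T$ whose groups have positive quota. The proof of Lemma 5 allows any point of $P$ as an anchor.

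**Coordinator stage.** Try every $R$, every run, every anchor $u$, and every choice of at most one slot certified by $u$ at radius $\kappa R+\tau$. Discount that slot, and continue in one of two ways.

- *Polynomial version ($\kappa=5$).* Remove the slots within $5R$ of $u$ and decrease the quota of its group by one. Permit group $\ell$ for slot $j$ if $d(s_j,T\cap G_\ell)\le3R$, and call Select. On success, open $u$ and, for each matched pivot, a candidate of its matched group within $3R$.
- *Exhaustive version ($\kappa=3$).* Search for a set $C\subseteq T$ that contains $u$, obeys the quotas, and leaves weight at most $z$ farther than $3R$.

Return a successful trial with the least $R$.

**Lemma 9.** *If all runs are faithful and one satisfies (6), both versions return centers that obey the quotas and have cost at most $\kappa r^*+\tau$.*

*Proof.* A successful trial obeys the quotas and leaves weight at most $z+1/4$ farther than $\kappa R$. By (S), its cost is at most $\kappa R+\tau$.

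Take $R=r^*$, and take $j^*$ and $q$ as in Lemma 7. Let $u$ be the proxy of the optimal center serving $q$. Since $d(u,q)\le3R$, property (C) lets the trial discount $j^*$.

In the exhaustive version, the proxies of $C^*$ succeed by (6). In the polynomial version, every slot in the cluster of $q$ is removed. Split the remaining inlier slots by optimal cluster, and assign each class the group of its optimal center. The proxies show that these groups are permitted, and the decreased quotas are respected. These slots thus form an admissible set, and Lemma 6 applies. □

Using the runs from Theorem 8, for which $\tau\le2r^*$, gives the following.

**Theorem 10.** *Let $1/n\le\beta\le1/2$. FkCO has a two-round algorithm with polynomial-time workers, each sending $kg+3z+O(k\log^7n\log(1/\beta))$ records. With probability at least $1-\beta$, the coordinator obtains a 7-approximation in polynomial time and a 5-approximation in time $n^{O(k)}$. No information about $r^*$ is needed.*

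## 5 The Optimal Summary Size

In this section, randomized algorithms must succeed with probability $2/3$. Running time is unrestricted unless stated otherwise.

### 5.1 Upper Bounds

**Lemma 11.** *The following two-round algorithms exist.*

1. *Randomized: ratio 4 for kCO with size $O(k\lambda(mk)+z)$, and ratio 5 for FkCO with size $O(kg+k\lambda(mk)+z)$.*
2. *Randomized, in polynomial time: ratio 6 for kCO with size $O(k+z)$.*
3. *Deterministic, in polynomial time: ratio 4 for kCO with size $k(z+1)+z$.*
4. *Deterministic: ratio 7 for kCO with size $k+z$.*

*Proof.* (1) Worker $i$ finds the least $\tau_i$ for which $P_i$ splits into at most $k$ cells of diameter at most $\tau_i$ and at most $z$ leftover points. Then $\tau=\max_i\tau_i\le2r^*$. Leftover points become fixed slots of weight 1. In each run, a cell $Q$ becomes one slot of weight $|Q|$ at a uniformly random point of $Q$. This gives (U).

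For an integer $t\ge12$, use discount $\eta=1/t$ and $2(t+1)$ runs. Each cell also sends $t$ independent uniform *test points*. An anchor $u$ certifies the cell at radius $r$ if $B(u,r)$ contains all of them. Property (C) is immediate. Property (S) holds provided that every certifying ball contains at least $|Q|/t$ points of its cell. Indeed, a cell then contributes no more uncovered points than its weight after any discount, and it contributes none if its slot is within $r$ of $C$.

The anchors are independent of the test points, and the balls around an anchor are nested. The proviso therefore fails for a given anchor and cell with probability at most $t^{-t}$. Including the candidates of Section 4, there are $O(m^2k(kt+k^2+z))$ such pairs. Some $t=O(\lambda(mk(z+1)))$ makes the total failure probability at most $1/6$.

Event (6) fails in all runs with probability at most $e^{-2}<1/6$. Lemmas 7 and 9 give the ratios. Finally, $kt=O(k\lambda(mk)+z)$, as one sees by treating $z\le k^2$ and $z>k^2$ separately.

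(2) Each worker picks up to $k+z$ *leaders* by farthest-first traversal (Gonzalez, 1985), and forms cells by assigning each point to its nearest leader. Among any $k+z+1$ points, two share an optimal cluster. So the largest distance $\sigma$ from a point to its leader is at most $2r^*$.

Send the leaders and 15 runs with one slot per cell, as in (1). Set $\tau=2\sigma$ and $\eta=1$. An anchor certifies a cell at radius $r$ if it is within $r-\sigma$ of the leader. Properties (C) and (S) follow from the triangle inequality. Lemma 7 gives cost at most $6r^*$ with probability at least $1-(12/13)^{15}>2/3$.

(3) Run the witness scan with $z+1$ in place of $K$, at the least threshold that keeps at most $k(z+1)+z$ points. This threshold is at most $2r^*$. Make the kept points fixed slots of weight 1. Each omitted point has weight at least $z+1$ within distance $\tau$, so (S) holds. No slot is live, so (6) is certain and Lemma 7 applies.

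(4) Send the leaders from (2), weighted by cell size. The leaders of the cells containing $C^*$ are within $5r^*$ of the leader of every cell that contains an inlier. Exhaustive search thus finds $k$ centers covering all but weight $z$ within $5r^*$. Their cost is at most $7r^*$. □

### 5.2 Lower Bounds

The third construction in the next proof adapts that of Kale (2019).

**Lemma 12.** *With $m\ge3$, any fixed ratio for kCO requires size $\Omega(k+z)$. For FkCO with $3\le g\le k/2$ and suitable quotas, it also requires size $\Omega(kg)$.*

*Proof.* Each instance consists of $z$ isolated points and $k$ clumps, all arbitrarily far apart. A clump has at least two points, at mutual distance 1. An approximate solution must place a center in every clump.

If one worker holds everything, it must send $k$ points.

Next, split a two-point clump between two workers. At each of them, hide its point uniformly among $\lfloor z/2\rfloor$ isolated points. Give all other points to a third worker. One of the two hidden points must be sent with probability $2/3$, which requires size $\Omega(z)$.

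For FkCO, let $k_1=\dots=k_{g-1}=1$. Worker 1 holds $k-g+2$ clumps, each with one point from every group $\ell<g$. Choose one of these points uniformly, say in clump $i$ and group $\ell$. Worker 2 adds a group-$g$ point to each clump other than $i$. It also holds the isolated points and a two-point clump of each group $\ell'\notin\{\ell,g\}$. The chosen point must now be a center. Worker 1 must therefore send at least $\frac23(k-g+2)(g-1)$ points. □

**Lemma 13.** *With $m\ge4$, any randomized algorithm for kCO with ratio below 6 requires size $\Omega(k\min\{\sqrt z,\lambda(k)\})$.*

*Proof.* Let $N=\lfloor(k+1)/2\rfloor$. Let $t$ be the largest positive integer with $10^4t^2\le z$ and $(200t)^{2t}\le N/200$. If there is none, Lemma 12 suffices. Otherwise $t=\Theta(\min\{\sqrt z,\lambda(k)\})$. Set $a=\lfloor z/(100t)\rfloor\ge100t$ and $b=z+a+1$.

*The instance.* We use the shortest-path metric of a weighted graph, truncated at 6. A *site* consists of a clique $X$ of $b$ points with edge length 2 and a clique $Y$ of $a$ points with edge length 1. A uniformly random *hub* in $Y$ has unit edges to all of $X$.

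There are $N$ gadgets, each with a left and a right site. The four cliques of a gadget go to four different workers. One uniformly random gadget is *true* and the others are *false*. All random choices are independent.

- In the true gadget, the left hub has unit edges to a random set $Q$ of $2a+1$ points in the right clique $X$.
- In a false gadget, each site chooses a random set $A\subseteq X$ of $a$ points. Its *ports* are $A$ and the non-hub points of $Y$. Edges of length 4 join all left ports to all right ports.

If $k$ is even, worker 1 also holds a separate unit clique of $z+1$ points, which uses up one center. No worker's local metric depends on the random choices.

Opening every hub except the right hub of the true gadget leaves $b+a-(2a+1)=z$ points of the sites uncovered at radius 1. So $r^*\le1$. A solution of cost below 6 has at most $2N-1$ centers in the $2N$ sites, so some site has no center. In a false gadget, the $z+1$ points of $X\setminus A$ are at distance 6 from everything outside their site. Every site without a center must therefore belong to the true gadget. Thus a successful coordinator identifies the true gadget.

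*Indistinguishability.* Suppose the size is at most $Nt/40$, and fix the algorithm's coins. The messages are now fixed. Call a gadget *light* if at most $t$ points are sent from each of its cliques. At most $N/10$ gadgets are not light.

The *view* of a gadget is the distance matrix of its transmitted points. Call it *standard* if all $X$–$Y$ distances within a site are 2 and all distances between the two sites are 4.

A light true gadget has the standard view unless a hub or a point of $Q$ is sent. This has probability at most $2t/a+t(2a+1)/b\le1/20$. A light false gadget has the standard view whenever only ports are sent. This has probability at least
$$(1-2t/a)\big((a-t)/b\big)^{2t}\ge\tfrac12(200t)^{-2t}\ge100/N.$$

Let $F$ be the product distribution of the views when all gadgets are false. Let $v$ be a vector of views in which a light gadget $j$ is standard. By independence,
$$\Pr[j\text{ is true and the views are }v]\le\frac1N\cdot\frac{F(v)}{100/N}=\frac{F(v)}{100}.$$
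Sum this over $v$, taking $j$ to be the coordinator's guess on $v$. The probability that the guess is correct, light and standard is at most $1/100$. The success probability is therefore at most $1/10+1/20+1/100<2/3$, for every choice of coins. □

**Lemma 14.** *With $m\ge4$ and $z\ge53$, any deterministic algorithm for kCO with ratio below 7 requires size greater than $kz/18$.*

*Proof.* Let $a=\lfloor(z+1)/18\rfloor\ge3$. We use shortest-path metrics truncated at 7. Workers 0, 1 and 2 each hold $k+1$ cliques at mutual distance 7. Each clique has $4a$ points and edge length 2.

If the size is at most $kz/18<k(a+1)$, each of these workers has two cliques from which it sends at most $a$ points. Arrange these six cliques into two gadgets, each containing one clique $X_i$ from each worker $i$. Choose $A_i\subseteq X_i$ of size $a$ containing the transmitted points. We make one gadget true and the other false.

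- In the true gadget, a point $c\in X_0\setminus A_0$ has unit edges to all $6a$ points of $(X_1\setminus A_1)\cup(X_2\setminus A_2)$.
- In the false gadget, edges of length 5 join $A_0$ to $A_1\cup A_2$, and edges of length 6 join $A_1$ to $A_2$.

In both gadgets, the distances between the sets $A_i$ are 5, 5 and 6.

Arrange the remaining cliques into $k-1$ triples, again with one clique per worker. Give each triple a new hub with unit edges to its $12a$ points. A fourth worker holds these hubs and $z+1-18a$ isolated points. The local metrics and the distances between transmitted points do not depend on which gadget is true. The output $C$ is therefore the same in both cases.

We have $n-z=(k-1)(12a+1)+6a+1$, and the hubs together with $c$ cover this many points at radius 1. So $r^*\le1$.

If $C$ meets neither gadget, it leaves $24a>z$ points at distance 7. Otherwise, consider the instance in which a gadget containing a center is false. That center is at distance below 7 from at most $6a$ points, namely its own clique and the other two sets $A_i$. Each other center is at distance below 7 from at most $12a+1$ points. The total is less than $n-z$, so the cost is 7. □

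Lemmas 11–14 together give the following.

**Theorem 15.** *Let $k\ge2$, $4\le m\le k^{O(1)}$ and $z\ge\log^2k$. For a fixed ratio $\alpha$, the optimal summary size of a two-round algorithm for kCO is as follows.*

| Ratio | Randomized | Deterministic |
|---|---|---|
| $4\le\alpha<6$ | $\Theta\!\left(k\frac{\log k}{\log\log k}+z\right)$ | $\Theta(kz)$ |
| $6\le\alpha<7$ | $\Theta(k+z)$ | $\Theta(kz)$ |
| $\alpha\ge7$ | $\Theta(k+z)$ | $\Theta(k+z)$ |

## 6 Conclusion

Unbiased random weights and one certified discount preserve the outlier budget exactly. They give ratio 4 in polynomial time from summaries that are linear in $z$ and nearly linear in $k$, and they extend to center quotas. The lower bounds show that randomization is needed to avoid size $kz$ below ratio 7, and that a factor $\log k/\log\log k$ on the $k$ term is unavoidable below ratio 6.

Our summaries of optimal size below ratio 6 use exponential local time, while the polynomial-time construction pays a large polylogarithmic factor. We do not know whether polynomial-time workers can reach the optimal size. We prove no lower bound on the ratios for the fair problem, and we have not evaluated the algorithms experimentally.
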